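# Acceleration under the farthest-element rule for a fixed number of proximal mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel hybrid extragradient algorithms solve $N$ subproblems and keep only the farthest answer. We estimate what this costs when the subproblems are proximal steps for $N$ convex functions with a common minimizer within distance $R$ of the starting point. With all $N$ answers, $O(\sqrt N R/\varepsilon)$ rounds give residual $\varepsilon$. We prove that in an infinite-dimensional Hilbert space, with $N$ fixed and ties broken adversarially, every randomized method that sees only farthest answers needs order $(R/\varepsilon)^{2-O(\log N/N)}$ rounds, whatever finite number of points it queries per round. For projections onto $N$ convex sets, the exponent also tends to $2$ as $N$ grows if the selected set need only be $t$ times as far as the farthest one, for any fixed $t<1$. Conversely, we give an algorithm that needs $O_N((R/\varepsilon)^{2-4/(N+3)}\log^2(R/\varepsilon))$ rounds. It uses polynomially many queries per round and the optimal values of the selected subproblems.

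## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $U_1,\dots,U_N\subset H$ be nonempty, closed and convex. Given bifunctions $f_i:U_i\times U_i\to\mathbb R$ that vanish on the diagonal, a common solution of the associated equilibrium problems is a point $p\in\bigcap_iU_i$ with
$$f_i(p,y)\ge0,\qquad y\in U_i,\quad i=1,\dots,N.$$

In 2008, Tran, Dung and Nguyen [3] treated one pseudomonotone problem by an extragradient method. In 2016, Hieu, Muu and Anh [2] treated a finite family by computing all extragradient steps in parallel and retaining the farthest one. The paper [1], our starting point, allows different subsets. Its algorithms begin each iteration with
$$\begin{cases}
y_{i,n}=\operatorname{argmin}\{\rho f_i(P_{U_i}x_n,y)+\frac12\|y-P_{U_i}x_n\|^2:y\in U_i\},\\
z_{i,n}=\operatorname{argmin}\{\rho f_i(y_{i,n},y)+\frac12\|y-P_{U_i}x_n\|^2:y\in U_i\},\\
i_n\in\operatorname{argmax}_i\|z_{i,n}-x_n\|,
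\end{cases}\tag{1.1}$$
and then discard every $z_{i,n}$ with $i\ne i_n$. A hybrid projection gives strong convergence. Its iterates satisfy $\sum_n\|x_{n+1}-x_n\|^2\le R^2$, where $R$ bounds the distance from $x_1$ to a solution. This leads to a residual below $\varepsilon$ within $O(Q^2)$ iterations, where $Q=R/\varepsilon$.

The farthest-element rule goes back to relaxation methods for linear inequalities [4]. Borodin and Kopecká [5] studied projections onto nearly farthest sets, and Censor, Nisenbaum and Reich [6] studied remotest-operator controls.

Two cases of (1.1) are of special interest. If $U_i=H$ and $\rho f_i(x,y)=\varphi_i(y)-\varphi_i(x)$ with $\varphi_i$ convex, then $z_{i,n}$ is the proximal point of $\varphi_i$ at $x_n$. If $f_i=0$, then $z_{i,n}=P_{U_i}x_n$. In both cases Nesterov's method [7], applied to the sum of the Moreau envelopes, needs only $O(\sqrt NQ)$ iterations, but it uses all $N$ answers.

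On the other hand, Zhang and Sra [8] and Lin and Zhang [9] showed that a maximum of $N$ smooth convex functions can be minimized quickly from its active piece alone. Applied to $\max_i\frac12d(\cdot,U_i)^2$, the method of [9] needs $O(NQ)$ exactly farthest projections. This suggests that, for a fixed family, discarding the other answers costs only a factor depending on $N$.

We show that it costs a power of $Q$. Let $\theta_N$ be the best exponent of $Q$ in the number of rounds for $N$ proximal mappings in infinite dimension, with arbitrary tie-breaking and any finite number of queries per round. For $N\ge5$ we prove
$$\frac4{N+3}\le2-\theta_N\le\frac{10\log_2(2N-1)}{N-1}.\tag{1.2}$$
Thus a bounded family can lose almost all of the acceleration, but never all of it. For projections, the exponent is at most $1$ for every $N$ under exact selection, yet we show that it tends to $2$ under any fixed relative tolerance in the selection.

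We know of no earlier lower bound with exponent above $1$ for fixed $N$ in these models. The bounds for finite sums in [12] let the method choose the component. The loss of acceleration in [10] comes from inexact gradients, whereas every answer here is exact.

Our lower bound reveals one coordinate per round, as in [11, 12], and uses the digit decomposition of an interval familiar from [16]. The new ingredient lets the same few sets serve on arbitrarily many scales. Our algorithm uses the accelerated step of [13], a fixed point argument similar to defensive forecasting [15], and a count in the spirit of Dudley's approximation of convex bodies [14].

## 2. PRELIMINARIES

For a proper lower semicontinuous convex function $\varphi$ on $H$, let $Tx$ and $h(x)$ be the minimizer and the minimum value of $\varphi+\frac12\|\cdot-x\|^2$. Then $h$ is convex, $\nabla h=I-T$ is nonexpansive, and $\operatorname{Fix}T=\operatorname{argmin}h=\operatorname{argmin}\varphi$; see [17]. Consequently,
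$$0\le h(x)-h(y)-\langle\nabla h(y),x-y\rangle\le\tfrac12\|x-y\|^2,\tag{2.1}$$
$$h(y)-\inf h\ge\tfrac12\|\nabla h(y)\|^2.\tag{2.2}$$

An *instance* consists of such functions $\varphi_1,\dots,\varphi_N$ with a common minimizer $p$ satisfying $\|p-x_1\|\le R$. Put $r(x)=\max_i\|x-T_ix\|$. We call $x$ an *$\varepsilon$-solution* if $r(x)\le\varepsilon$.

A *control* is a map $\iota:H\to\{1,\dots,N\}$. Write $\delta(x)=\|x-T_{\iota(x)}x\|$. The control is

- (a1) *farthest* if $\delta(x)=r(x)$ for all $x$;
- (a2) *$t$-remote*, where $0<t<1$, if $\delta(x)\ge t\,r(x)$ for all $x$;
- (a3) *$\varepsilon$-violating* if $\delta(x)>\varepsilon$ whenever $r(x)>\varepsilon$.

A *query* at $x$ returns $\iota(x)$, $T_{\iota(x)}x$ and $h_{\iota(x)}(x)$. A *method* knows $x_1,R,\varepsilon,N$, and $t$ where relevant. In each *round* it submits finitely many queries, and at the end it outputs a point. Its queries and output are measurable functions of the earlier answers and of a random seed. Other computation is free. The symbol $C_N$ denotes constants depending only on $N$.

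**Example 2.1.** If $\varphi$ is the indicator function of a nonempty closed convex set $C$, then $T=P_C$ and $h=\frac12d(\cdot,C)^2$.

**Example 2.2.** If $\varphi=a\,d(\cdot,C)$ with $a>0$, then $T$ moves $x$ towards $P_Cx$ by the distance $\min\{a,d(x,C)\}$. Both $Tx$ and $h(x)$ are determined by $a$, $x$ and $P_Cx$.

Let $\Delta$ denote the probability simplex in $\mathbb R^N$.

**Lemma 2.3.** *Let $W\subset\Delta$ be finite, with every point of $\Delta$ at distance less than $\varrho$ from $W$. Give each point of $W$ a label in $\{1,\dots,N\}$. There is $\bar w\in\Delta$ such that every $i$ with $\bar w_i>0$ is the label of a point of $W$ at distance less than $\varrho$ from $\bar w$.*

*Proof.* Send $w\in\Delta$ to the probability vector whose $i$th coordinate is proportional to the sum of $(\varrho-\|w-w'\|)_+$ over the points $w'\in W$ with label $i$. This map is continuous. A fixed point, which exists by Brouwer's theorem, has the required property. ∎

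**Lemma 2.4.** *Let $0<\tau\le1\le D$. Suppose that $w^1,\dots,w^J\in\Delta$ and $u^1,\dots,u^J\in[\frac18,D]^N$ satisfy*
$$\langle w^k,u^k\rangle\le(1-\tau/2)\langle w^k,u^j\rangle,\qquad j<k.$$
*Then $J\le C_N\tau^{-(N+1)/2}\log^N(8D/\tau)$.*

*Proof.* Add $\tau/(32ND)$ to each coordinate of each $w^k$. The left side increases by at most $\tau/32\le\frac\tau4\langle w^k,u^j\rangle$. With the new weights, therefore,
$$\langle w^k,u^k\rangle\le e^{-\tau/4}\langle w^k,u^j\rangle,\qquad j<k.\tag{2.3}$$
Put $b_i^k=\log(w_i^k/u_i^k)$. Round each $b_i^k-b_N^k$ to a nearest multiple $a_i$ of $\sqrt\tau$, and call $(a_i)_i$ the class of $k$. Since $|b_i^k-b_N^k|\le\log(512ND^2/\tau)$, there are at most $C_N(\tau^{-1/2}\log(8D/\tau))^{N-1}$ classes.

Fix a class and put $\Phi(u)=\sum_ie^{a_i}u_i^2$. For $k$ in this class, $e^{a_i}=c\,e^{\sigma_i}w_i^k/u_i^k$ with some $c>0$ and $|\sigma_i|\le\sqrt\tau/2$. Let $\pi_i=w_i^ku_i^k/\langle w^k,u^k\rangle$. For $j<k$, the Cauchy–Schwarz inequality gives
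$$\langle w^k,u^j\rangle^2\le\Phi(u^j)\sum_ie^{-a_i}(w_i^k)^2.$$
Together with (2.3) and the arithmetic–geometric mean inequality, this yields
$$\frac{\Phi(u^k)}{\Phi(u^j)}\le e^{-\tau/2}\Big(\sum_i\pi_ie^{\sigma_i}\Big)\Big(\sum_i\pi_ie^{-\sigma_i}\Big)\le e^{-\tau/2}\cosh^2\frac{\sqrt\tau}2\le e^{-\tau/4}.$$
On $[\frac18,D]^N$, the values of $\Phi$ differ by a factor of at most $(8D)^2$. Hence each class has at most $1+8\tau^{-1}\log(8D)$ members. ∎

For orthonormal vectors $e_0,\dots,e_n$, write $s(x)=\langle x,e_0\rangle$ and $\xi(x)=(\langle x,e_j\rangle)_{j=1}^n$.

**Lemma 2.5.** *Let $g:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz, let $\beta>0$, and put $C=\{x:\beta g(\xi(x))\le s(x)\}$. If $E=\beta g(\xi(x))-s(x)>0$, then*
$$\frac E{\sqrt{1+\beta^2G^2}}\le d(x,C)\le E,\qquad\|\xi(P_Cx)-\xi(x)\|\le\beta GE.$$

*Proof.* The function $\beta g\circ\xi-s$ is $\sqrt{1+\beta^2G^2}$-Lipschitz, and $x+Ee_0\in C$. This gives the bounds on the distance. The constraint is strictly feasible, so
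$$x-P_Cx=\alpha\Big(\beta\sum_ju_je_j-e_0\Big)$$
for some $\alpha\ge0$ and some subgradient $u$ of $g$. Here $\alpha\le d(x,C)\le E$ and $\|u\|\le G$. ∎

## 3. MAIN RESULTS

We begin with the algorithm. After translating and rescaling, assume that $x_1=0$, $\varepsilon=1$ and $R=Q\ge3$. Let $\mathbb B=\{x:\|x\|\le Q\}$. For the moment, suppose that known constants have been subtracted from the $h_i$ so that
$$-\tfrac18\le h_i(p)\le0,\qquad i=1,\dots,N.\tag{3.1}$$
This assumption is removed in Theorem 3.4.

**Algorithm 3.1.** (Parallel Accelerated Method for an Arbitrary Control)

**Step 0.** Put
$$D=2Q^2,\quad\tau=\min\{1,Q^{-4/(N+3)}\log^2Q\},\quad\mu=\frac\tau{64ND^2},\quad\varrho=\frac{\mu\tau}{12}.$$
Choose $W$ as in Lemma 2.3, with $|W|\le C_N\varrho^{-N}$. Set $z=0$ and $\Gamma=\{(0,(D,\dots,D))\}\subset H\times\mathbb R^N$.

**Step 1.** For $w\in\Delta$, let $(x(w),u(w))$ be the projection of $(0,-w/\mu)$ onto $\operatorname{conv}\Gamma$, and put
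$$y(w)=(1-\tau)x(w)+\tau z,\qquad V(w)=\min_{(x,u)\in\Gamma}\langle w,u\rangle.$$
Query the points $y(w)$, $w\in W$, in parallel.

**Step 2.** If $\delta(y(w))\le1$ for some $w\in W$, output that point and stop.

**Step 3.** Label $w\in W$ by $\iota(y(w))$ and take $\bar w$ from Lemma 2.3. For each $i$ with $\bar w_i>0$, choose $w^{(i)}\in W$ with label $i$ and $\|w^{(i)}-\bar w\|<\varrho$. Put
$$y_i=y(w^{(i)}),\qquad a_i(x)=h_i(y_i)+\langle y_i-T_iy_i,x-y_i\rangle,\qquad a=\sum_{\bar w_i>0}\bar w_ia_i.$$

**Step 4.** Compute
$$z^+=\operatorname{argmin}\{a(x)+2\tau\|x-z\|^2:x\in\mathbb B\},\qquad x^+=(1-\tau)x(\bar w)+\tau z^+.$$

**Step 5.** Put $u_i^+=\min\{D,a_i(x^+)+\|x^+-y_i\|^2\}$ if $\bar w_i>0$, and $u_i^+=D$ otherwise.

**Step 6.** If $\langle\bar w,u^+\rangle\le(1-\tau/2)V(\bar w)$, add $(x^+,u^+)$ to $\Gamma$. Otherwise replace $z$ by $z^+$. Return to Step 1.

**Lemma 3.2.** *Every $(x,u)\in\operatorname{conv}\Gamma$ satisfies $x\in\mathbb B$ and $\max\{\frac18,h_i(x)\}\le u_i\le D$ for all $i$.*

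*Proof.* By convexity it suffices to consider points of $\Gamma$. Their first components lie in $\mathbb B$ by construction. On $\mathbb B$ we have $h_i(x)\le\frac12\|x-p\|^2\le D$, which covers the coordinates equal to $D$.

Any other coordinate equals $a_i(x^+)+\|x^+-y_i\|^2$, which is at least $h_i(x^+)$ by (2.1). Since the algorithm did not stop, $\|\nabla h_i(y_i)\|>1$. By (2.2) and (3.1),
$$a_i(x^+)+\|x^+-y_i\|^2\ge h_i(y_i)-\tfrac14\|\nabla h_i(y_i)\|^2\ge\tfrac14\|\nabla h_i(y_i)\|^2-\tfrac18\ge\tfrac18.\qquad∎$$

**Lemma 3.3.** *Whenever Step 6 replaces $z$, the quantity $\|z-p\|^2$ decreases by at least $1/(64\tau)$.*

*Proof.* Put $\Theta=\|z-p\|^2-\|z^+-p\|^2$ and $V=V(\bar w)$. The pair $(x(\bar w),u(\bar w))$ minimizes $\langle\bar w,u\rangle+\frac\mu2(\|x\|^2+\|u\|^2)$ over $\operatorname{conv}\Gamma$. Since $a_i\le h_i$, Lemma 3.2 gives
$$a(x(\bar w))\le\langle\bar w,u(\bar w)\rangle\le V+\mu ND^2=V+\tau/64.$$
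Strong convexity in Step 4, with $a(p)\le0$, gives
$$a(z^+)+2\tau\|z^+-z\|^2\le2\tau\Theta.$$
Projections are nonexpansive, so $\|y_i-y(\bar w)\|\le\varrho/\mu=\tau/12$. Since $x^+-y(\bar w)=\tau(z^+-z)$,
$$\|x^+-y_i\|^2\le2\tau^2\|z^+-z\|^2+\tau/64.$$
As $a$ is affine, these three estimates imply
$$\langle\bar w,u^+\rangle\le(1-\tau)V+2\tau^2\Theta+\tau/32.$$
If the test in Step 6 fails, then $2\tau^2\Theta>\tau V/2-\tau/32\ge\tau/32$, because $V\ge\frac18$. ∎

**Theorem 3.4.** *Let $Q=R/\varepsilon\ge3$. There is a deterministic method which, for every instance and every control, finds $x$ with $\delta(x)\le\varepsilon$ in at most*
$$C_NQ^{2-4/(N+3)}\log^2Q$$
*rounds of at most $C_NQ^{8N}$ queries each. Under (a1) or (a3), $x$ is an $\varepsilon$-solution. Under (a2), running the method with $t\varepsilon$ in place of $\varepsilon$ gives an $\varepsilon$-solution.*

*Proof.* Assume first (3.1). By Lemma 3.3, $z$ is replaced at most $64\tau Q^2$ times. By Lemmas 3.2 and 2.4, and since $\tau\ge1/Q$, at most $C_N\tau^{-(N+1)/2}\log^NQ$ pairs are added to $\Gamma$. The choice of $\tau$ gives the stated number of rounds. Each round has at most $C_NQ^{6N}$ queries.

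To remove (3.1), suppose that the index $i$ has been returned at some $y\in\mathbb B$. Then $h_i(y)-2Q^2\le h_i(p)\le h_i(y)$. Hence subtracting one of the numbers $h_i(y)-j/8$, with $j$ an integer and $0\le j\le16Q^2$, achieves (3.1) for $i$.

Run in parallel one copy of Algorithm 3.1 for each combination of these guesses for the indices seen so far. Start again whenever a new index is returned, which happens at most $N$ times. Every copy is well defined and queries only points of $\mathbb B$. Between restarts, one copy has correct guesses and obeys the bound above; the unseen functions may be normalized in the analysis alone. There are at most $(16Q^2+1)^N$ copies. The last two assertions follow from the definitions. ∎

We turn to the lower bound. The hard sets are epigraphs built from functions $A_1,\dots,A_n$, where $A_v$ involves only the first $v$ coordinates. We divide these functions into a fixed number of colours. At each point supported on the first $k-1$ coordinates, some colour will attain its maximum only at indices up to $k$.

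**Construction 3.5.** Fix integers $b\ge2$, $q\ge1$ and real numbers $0<\eta\le1$, $\kappa>\lambda>1$. Put $\Omega_j=1$ if $q$ divides $j$, and $\Omega_j=1-\eta$ otherwise. Assume that
$$\gamma:=\eta-\frac1\kappa\sum_{j\ge0}\Omega_j\lambda^{-j}-\sum_{j\ge1}\Omega_j(\lambda/\kappa)^j>0.\tag{3.2}$$
For $L\ge1$, let $n=b^L-1$. Write each $v\in\{1,\dots,n\}$ in base $b$ with digits $v_1,\dots,v_L$, the most significant first. Let $v[j]$ be obtained by replacing all digits after the $j$th by zeros, so that $v[0]=0$.

The *depth* of $v$ is the position $d$ of its last nonzero digit. Its *colour* is $(v_d,\ d\bmod q)$. There are $(b-1)q$ possible colours. For a colour $c=(\alpha,\pi)$, put
$$\omega_j(c,v)=\begin{cases}1,&j\equiv\pi\pmod q\text{ and }v_j<\alpha,\\1-\eta,&\text{otherwise.}\end{cases}$$
For $v$ of depth $d$ and colour $c$, and for $\xi\in\mathbb R^n$ with the convention $\xi_0=1$, define
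$$A_v(\xi)=\lambda^d(\xi_{v[d-1]}-\xi_v)_++\sum_{j=1}^{d-1}\lambda^j\omega_j(c,v)(\xi_{v[j-1]}-\xi_v)_+.\tag{3.3}$$
The sum in (3.3) is what allows a colour to be reused at different depths. Finally, put
$$G=2\sum_{j=1}^L\lambda^j,\qquad\vartheta=\frac\gamma2\Big(1-\frac\lambda\kappa\Big)\Big(\frac\lambda\kappa\Big)^L\le\frac\eta2.$$
Each $A_v$ is convex and nonnegative, vanishes at $(1,\dots,1)$, and is $G$-Lipschitz for the maximum norm. Maxima over empty sets are taken to be $0$.

**Lemma 3.6.** *Let $1\le k\le n$ and suppose that $\xi_v=0$ for all $v\ge k$. Let $K_c$ and $K'_c$ be the maxima of $A_v(\xi)$ over the $v$ of colour $c$ with $v\le k$ and with $v>k$, respectively. Then some colour $c$ satisfies*
$$K_c\ge\vartheta,\qquad K'_c\le(1-\vartheta)K_c,\qquad K_c\ge\frac{1-\eta}{1+\eta}\max_vA_v(\xi).\tag{3.4}$$

*Proof.* Put $m_j=\xi_{k[j]}$, so that $m_0=1$ and $m_L=0$. Define
$$S=\sum_{j=1}^L\lambda^j(m_{j-1})_+,\qquad S_c=\sum_{j=1}^L\lambda^j\omega_j(c,k)(m_{j-1})_+.$$
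Then $S\ge1$ and $(1-\eta)S\le S_c\le S$.

We first show that
$$K'_c\le S_c\quad\text{for every colour }c=(\alpha,\pi).\tag{3.5}$$
Let $v>k$ have colour $c$ and depth $e$, so that $\xi_v=0$. The $j$th term of (3.3) vanishes unless $v[j-1]<k$. In that case $v[j-1]=k[j-1]$ and $k_j\le v_j$. For $j<e$, this implies $\omega_j(c,v)\le\omega_j(c,k)$. For $j=e$, the later digits of $v$ vanish, so $k_e<v_e=\alpha$ and $\omega_e(c,k)=1$. Summing the terms proves (3.5).

Next choose $d\in\{1,\dots,L\}$ to maximize $\kappa^{d-1}m_{d-1}$. Call the maximum $M\ge1$, and put $m=m_{d-1}>0$. Then
$$m_j\le\kappa^{d-1-j}m,\qquad0\le j\le L.$$
In particular, $m_d\le m/\kappa<m_{d-1}$, so the digit $k_d$ is nonzero. Hence $v=k[d]\le k$ has depth $d$ and colour $c=(k_d,\ d\bmod q)$. Its first $d$ digits are those of $k$, so
$$A_v(\xi)\ge\lambda^d\Big(m-\frac m\kappa\Big)+\sum_{j<d}\lambda^j\omega_j(c,k)\Big((m_{j-1})_+-\frac m\kappa\Big).$$
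We have $\omega_d(c,k)=1-\eta$ and $\omega_j(c,k)\le\Omega_{|j-d|}$ for all $j$. Subtracting $S_c$, and using $(m_{j-1})_+\le\kappa^{d-j}m$ for $j>d$, we obtain
$$K_c-S_c\ge\gamma\lambda^dm\ge\gamma\lambda M(\lambda/\kappa)^L\ge2\vartheta S.\tag{3.6}$$
The last step uses $S\le\lambda M/(1-\lambda/\kappa)$.

If $K_{c'}\le(1+\eta)S$ for all colours $c'$, then $\max_vA_v(\xi)\le(1+\eta)S\le2S$. In this case (3.4) follows for $c$ from (3.5) and (3.6).

Otherwise take instead a colour $c$ with the largest $K_c$. Then $K_c=\max_vA_v(\xi)>(1+\eta)S\ge1$, and $K'_c\le S\le(1-\eta/2)K_c$. Again (3.4) holds. ∎

Now fix orthonormal vectors $e_0,\dots,e_n$ in $H$, with $s$ and $\xi$ as in Lemma 2.5. Put
$$\beta=\frac1G\sqrt{\frac{\eta\vartheta}{12}},\qquad\zeta=\frac{\vartheta^2}{4G}.$$
Let $g_c^k$ be the maximum of the $A_v$ of colour $c$ with $v\le k$, and define
$$C_0=\{x:s(x)=0\},\qquad C_c^k=\{x:\beta g_c^k(\xi(x))\le s(x)\},\qquad C_c=C_c^n.$$
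The $N=(b-1)q+1$ closed convex sets $C_0$, $C_c$ all contain $e_1+\dots+e_n$.

We define a control as follows. Let $k=k(x)$ be the least positive integer such that $|\xi_j(x)|\le\zeta$ for all $k\le j\le n$. If $k=n+1$, select the first farthest set. Otherwise, obtain $\xi^\circ$ from $\xi(x)$ by setting the coordinates $j\ge k$ to zero. Let $c$ be the first colour satisfying (3.4) for $k$ and $\xi^\circ$, and write $K=K_c$. Put
$$\iota(x)=\begin{cases}c,&-\beta K/\eta<s(x)<\beta K/2,\\0,&\text{otherwise.}\end{cases}\tag{3.7}$$

**Lemma 3.7.** *Suppose that $k=k(x)\le n$. Then:*

1. *$d(x,C_{\iota(x)})\ge\beta\vartheta/3$;*
2. *if $\iota(x)=c\ne0$, then $P_{C_c}x=P_{C_c^k}x$;*
3. *if $\eta\le1/10$, then $d(x,C_{\iota(x)})\ge(1-7\eta)\max_id(x,C_i)$.*

*Proof.* Write $s=s(x)$. Since $K\ge\vartheta$,
$$G\|\xi(x)-\xi^\circ\|_\infty\le G\zeta\le\vartheta K/4\le\eta K/8.\tag{3.8}$$
If $\iota(x)=0$, then $d(x,C_0)=|s|\ge\beta K/2$, which proves the first assertion in this case.

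Let $\iota(x)=c$ and put $E=\beta g_c^k(\xi(x))-s$. By (3.7) and (3.8),
$$3\beta K/8\le E\le3\beta K/\eta.$$
As $\beta^2G^2\le1/24$, Lemma 2.5 gives $d(x,C_c)\ge d(x,C_c^k)\ge\beta K/3$. This completes the first assertion.

Let $x'=P_{C_c^k}x$. By Lemma 2.5 and (3.8),
$$G\|\xi(x')-\xi^\circ\|_\infty\le3\beta^2G^2K/\eta+\vartheta K/4=\vartheta K/2.$$
For $v>k$ of colour $c$, (3.4) now yields
$$A_v(\xi(x'))\le(1-\vartheta/2)K\le g_c^k(\xi(x'))\le s(x')/\beta.$$
Thus $x'\in C_c\subset C_c^k$, which proves the second assertion.

For the third, (3.4) and (3.8) give $\max_vA_v(\xi(x))\le(1+3\eta)K$. Hence
$$d(x,C_{c'})\le\big(\beta(1+3\eta)K-s\big)_+$$
for every colour $c'$. If $s\ge\beta K/2$ or $s\le-\beta K/\eta$, this is at most $(1+6\eta)|s|$, and the assertion follows.

In the remaining case, put $E_0=\beta K-s$. Then $E_0\ge\max\{|s|,\beta K/2\}$, so all $N$ distances are at most $(1+6\eta)E_0$. By (3.8), $E\ge(1-\eta/4)E_0$. Lemma 2.5 then gives $d(x,C_c)\ge(1-\eta)E_0$. Finally, $(1-\eta)/(1+6\eta)\ge1-7\eta$. ∎

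**Theorem 3.8.** *Let $H$ be infinite-dimensional. Consider one of the following settings.*

- *(a) $N\ge5$, the $T_i$ are proximal mappings, and the control is farthest.*
- *(b) $N\ge5$, the $T_i$ are projections, and the control is $\varepsilon$-violating.*
- *(c) $N\ge2$, the $T_i$ are projections, and the control is $t$-remote, with $0<t<1$ fixed.*

*Put*
$$\theta=\frac{2(N-1)}{N-1+5\log_2(2N-1)}\ \text{ in (a) and (b)},\qquad\theta=\frac{2\log N}{\log N+3\log\frac{64}{1-t}}\ \text{ in (c)}.$$
*There are $c_0,Q_0>0$, depending only on $N$ and, in (c), on $t$, with the following property. If $Q=R/\varepsilon\ge Q_0$, then for every randomized method using at most $c_0Q^\theta$ rounds there are an instance and a control for which the output is an $\varepsilon$-solution with probability at most $1/4$.*

*Proof.* We may assume $x_1=0$.

*Parameters.* In (a) and (b), take
$$b=2,\quad q=N-1,\quad\eta=1,\quad\lambda=(2q+1)^{1/q},\quad\kappa=\lambda^2.$$
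Since $q\ge4$, we have $\lambda^{-2}\le e^{-4/q}\le q/(q+4)\le1-2/q$. Therefore
$$\gamma=1-\lambda^{-2}\Big(1+\frac1{2q}\Big)-\frac1{2q}\ge\frac1q.$$
In (c), take
$$b=N,\quad q=1,\quad\eta=(1-t)/10,\quad\lambda=2,\quad\kappa=8/\eta.$$
Then $\gamma\ge\eta-\eta/4-\eta/3>0$. In all cases there are $N$ sets, and
$$\theta':=\frac{2\log b}{\log(b\kappa^3/\lambda)}\ge\theta.$$

By the definitions of $G$, $\vartheta$ and $\beta$,
$$\frac{6\sqrt n}{\beta\vartheta}\le C(b\kappa^3/\lambda)^{L/2},$$
where $C$ does not depend on $L$. For $Q\ge Q_0$, choose the largest $L\ge1$ for which the right side is at most $Q$. Then $n>c_0Q^\theta$ for a suitable $c_0$. After a dilation, we may assume that $\varepsilon=\beta\vartheta/6$. The common point $e_1+\dots+e_n$ then has norm at most $R$.

*The instance.* In (b) and (c), let $T_i=P_{C_i}$. In (a), let $\varphi_i=2\varepsilon\,d(\cdot,C_i)$, so that $\|x-T_ix\|=\min\{2\varepsilon,d(x,C_i)\}$. By Lemma 3.7,
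$$\delta(x)\ge2\varepsilon\quad\text{whenever }k(x)\le n.\tag{3.9}$$
At points with $k(x)=n+1$, a farthest set is selected. Thus the control is farthest in (a), where $2\varepsilon$ is the largest possible displacement, and it is $\varepsilon$-violating in (b). It is $t$-remote in (c) by the third assertion of Lemma 3.7.

*Choice of the vectors.* Consider a method with at most $n-1$ rounds, and regard its output as a query in round $n$. Extend the method arbitrarily to answers it does not expect. Fix an infinite orthonormal sequence, and let $e_0$ be its first member.

Define an auxiliary run in which a query $x$ in round $l$ is answered as follows. Put
$$k=1+\max\{j<l:|\xi_j(x)|>\zeta\},$$
where the maximum is $0$ if there is no such $j$. Apply (3.7) with this $k$, and compute the answer from the projection onto $C_0$ or $C_c^k$. This answer uses only $e_0,\dots,e_l$. Hence the finite set $X_l$ of queries in the first $l$ rounds depends only on the seed and on $e_0,\dots,e_{l-1}$.

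Inner products with an orthonormal sequence tend to zero, and almost sure convergence implies convergence in probability. We can therefore choose $e_1,\dots,e_n$ successively, as distinct members of the sequence, so that
$$\Pr\big(|\langle x,e_l\rangle|>\zeta\text{ for some }x\in X_l\big)\le\frac1{4n},\qquad l=1,\dots,n.$$

With probability at least $3/4$, none of these events occurs. Every query $x$ in round $l$ then has $|\xi_j(x)|\le\zeta$ for all $j\ge l$, so the value $k$ used above is $k(x)$. By the second assertion of Lemma 3.7, all auxiliary answers are the true answers. The two runs therefore coincide. Their output satisfies $k(x)\le n$, and (3.9) shows that it is not an $\varepsilon$-solution. ∎

**Corollary 3.9.** *Let $H$ be infinite-dimensional and $N\ge5$. Let $\theta_N$ be the infimum of the $\theta$ for which $O(Q^\theta)$ rounds suffice to find an $\varepsilon$-solution with probability at least $1/2$, for every instance and every farthest control. Then (1.2) holds. The same bounds hold for projections with an $\varepsilon$-violating control. For projections with a $t$-remote control, $t<1$ fixed, the corresponding exponent is below $2$ for every $N$ and tends to $2$ as $N\to\infty$.*

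*Proof.* Combine Theorems 3.4 and 3.8. ∎

**Corollary 3.10.** *Let $H$ be infinite-dimensional, $N\ge5$ and $\rho>0$. The lower bound of Theorem 3.8(a) applies to methods that see $N$ equilibrium problems only through the selected index and point in (1.1), with this fixed $\rho$ and arbitrary tie-breaking. It applies even when $U_i=H$ and the $f_i$ are monotone, jointly weakly continuous, convex and subdifferentiable in the second variable, and satisfy $f_i(x,z)=f_i(x,y)+f_i(y,z)$.*

*Proof.* Take $f_i(x,y)=(\varphi_i(y)-\varphi_i(x))/\rho$ with the $\varphi_i$ of Theorem 3.8(a). Each $\varphi_i$ is a continuous convex function of finitely many coordinates, so the listed properties hold. In (1.1) we have $z_{i,n}=T_ix_n$. ∎

**Remark 3.11.** The bifunctions in Corollary 3.10 satisfy the standing hypotheses of [1] with arbitrarily small Lipschitz-type constants. The lower bounds apply in particular to methods with one query per round.

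The results have the following limits. Part (a) of Theorem 3.8 uses ties between farthest elements, whereas part (c) uses only the tolerance in the selection. Theorem 3.4 counts rounds, and we do not prove a subquadratic bound for one query per round. A factor of order $\log N$ remains between the two sides of (1.2).

## 4. A NUMERICAL EXAMPLE

The following hand calculation illustrates the sum in (3.3) and the size of the exponents.

**Example 4.1.** In (3.3), take $b=q=\lambda=2$, $\eta=1$ and $L=3$. The colour of odd depths contains
$$A_3=8(\xi_2-\xi_3)_++2(1-\xi_3)_+,\qquad A_4=2(1-\xi_4)_+.$$
Let $k=3$ and $\xi=(1,\frac18,0,\dots,0)$. Then $A_3=3$ and $A_4=2$, while the other functions of this colour vanish. The maximum is attained at the index $3$ alone. Without its second term, $A_3$ would equal $1$. The maximum would then pass to $A_4$, which involves a later coordinate.

Theorems 3.4 and 3.8(a) give the following bounds, rounded outwards.

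| $N$ | lower bound for $\theta_N$ | upper bound for $\theta_N$ |
|---|---|---|
| 31 | 1.005 | 1.883 |
| 100 | 1.443 | 1.962 |
| 1000 | 1.895 | 1.997 |

When all $N$ answers are used, the exponent is at most $1$ in every row.
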